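# Optimal limit constants of linear consensus protocols with memory over noisy digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation consensus over noisy links can have a mean square error of order $1/t$. We determine how small the constant in this rate can be when the nodes use their whole past. The network is a fixed weighted digraph with a spanning tree, and the noise is a martingale difference sequence with constant covariance. Every node transmits its state and applies the same time-varying linear filter to its weighted sum of measured differences.

The optimal constant is the value $\Gamma$ of an extremal problem for subharmonic functions, weighted by the resolvent of the Laplacian. No such protocol with rate $1/t$ from all initial states has a smaller constant. Deterministic finite-memory protocols come arbitrarily close to $\Gamma$ in logarithmic time average. With one shared random number they also do so in the ordinary limit. On the directed ring with $N$ nodes, unit weights and uncorrelated unit-variance noises, $\Gamma$ has order $N^2(\ln N)^2/\ln\ln N$, whereas every deterministic positive step size sequence gives at least $N^4/180$.

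**Keywords:** Consensus; Stochastic approximation; Convergence rate; Lower bound; Subharmonic function

## 1. Introduction

Decreasing step sizes allow a network to reach agreement although every transmitted state is corrupted by noise. The convergence conditions of this stochastic approximation (SA) consensus algorithm are well understood [2–4], and its error is asymptotically normal for suitable steps [5,6].

Tang and Li [1] related the speed of the algorithm to the graph. They gave conditions under which the consensus error $\delta(t)$ satisfies $E\|\delta(t)\|^2=O(1/t)$. For balanced digraphs they bounded $tE\|\delta(t)\|^2$ from both sides through the extreme eigenvalues of the symmetrized Laplacian. Their bounds concern one algorithm, in which a single step size must serve all eigenvalues. A similar conflict appears in least squares regression, where Ge et al. [7] showed that no step size schedule avoids a loss of almost the condition number at infinitely many times.

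Memory is a natural remedy. Iterate averaging attains the statistically optimal covariance [8,9], but for an auxiliary output, and it leaves the error of the transmitted states unchanged. Matrix momentum attains it with matrix gains built from the Jacobian [10]. The effect of memory depth on the $H_2$ robustness of consensus is studied in [11]. Without noise, the limits of linear iterations are described by potential theory [12] and by gain margins [13]. To our knowledge, the best constant that memory allows for the states of a given noisy network has not been determined.

We determine it for linear protocols that use the given weights and the same filter at every node. The results are as follows.

- For every digraph with a spanning tree, we give a formula for a constant $\Gamma$ that bounds the limit constant of all these protocols from below. The Laplacian need not be normal or diagonalizable.
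- We construct finite-memory protocols that come arbitrarily close to $\Gamma$. They are deterministic for the cumulative error, the criterion of Lai and Robbins [14]. For the limit of $tE\|\delta(t)\|^2$ they use one shared random number.
- For connected undirected graphs with uncorrelated, nondegenerate noises, $\Gamma$ lies strictly between the centralized constant and the best constant of the steps $\alpha/t$, unless the graph is complete with equal weights. For the directed ring we find the exact order of $\Gamma$, which is smaller than that of SA by a factor of almost $N^2$.

The lower bound is in the spirit of the Bode-type limits on stabilization over noisy channels [15], but it uses neither stationarity nor a transfer function.

Section 2 states the problem, Section 3 gives the main results, Section 4 treats the directed ring, and Section 5 concludes. The proofs are in the Appendix.

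We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the Kronecker product and $dA$ for area measure on $\mathbb C$. Also $x_+=\max(x,0)$ and $\ln^+x=(\ln x)_+$. Basic facts on subharmonic functions are taken from [16].

## 2. Problem formulation

Let $\mathcal G$ be a digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$ and Laplacian $L$. Node $i$ receives $y_{ji}(t)=x_j(t)+\omega_{ji}(t)$ from each neighbor $j$ and forms
$$r_i(t)=\sum_j a_{ij}\big(y_{ji}(t)-x_i(t)\big).$$
The SA algorithm of [1] is
$$x_i(t+1)=x_i(t)+a(t)r_i(t).\tag{1}$$
A *linear protocol* is a rule
$$x_i(t)=x_i(0)+\sum_{s<t}k(t,s)\,r_i(s),\tag{2}$$
where the real kernel $k$ is the same at all nodes. The kernel may depend on the graph and the noise covariance, but not on the deterministic initial state $X(0)$. It may be random, independently of the noise. Algorithm (1) has $k(t,s)=a(s)$. Momentum and integral terms with arbitrary time-varying gains are also of the form (2).

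Suppose that $\mathcal G$ has a spanning tree, and let $\pi$ be the probability vector with $\pi^TL=0$. As in [1], the consensus error is $\delta(t)=(I-\mathbf 1\pi^T)X(t)$. It lies in the $L$-invariant subspace $\{x:\pi^Tx=0\}$, in which we fix an orthonormal basis.

Let $\tilde L$ be the restriction of $L$ to this subspace. Its spectrum $\Lambda$ consists of the nonzero eigenvalues of $L$. Let $\eta(t)$ be the image of the vector $(\sum_ja_{ij}\omega_{ji}(t))_i$ under $I-\mathbf 1\pi^T$. Then
$$\delta(t)=\delta(0)+\sum_{s<t}k(t,s)\big(-\tilde L\delta(s)+\eta(s)\big).\tag{3}$$
We ask how small $tE\|\delta(t)\|^2$ can be in the limit. We also consider its logarithmic average, $(\ln T)^{-1}\sum_{t<T}E\|\delta(t)\|^2$.

## 3. Main results

We use the following assumptions.

1. **Topology.**
   - (A1a) $\mathcal G$ has a spanning tree.
   - (A1b) $\mathcal G$ is undirected and connected.
2. **Noise.**
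   - (A2a) The vector $(\omega_{ji}(t))$ is a martingale difference sequence whose covariance is finite and independent of $t$.
   - (A2b) The noises of different directed links are uncorrelated and have positive variances.

### 3.1. General digraphs

Write $E\eta(t)\eta(t)^T=SS^T$ with $S$ real. For $z\notin\Lambda$ put
$$F(z)=\|(\tilde L-z)^{-1}S\|_F^2,\qquad \rho(z)=\|(\tilde L-z)^{-2}S\|_F^2 .$$
Let $\mathcal U$ be the set of continuous subharmonic functions $u:\mathbb C\to[0,\infty)$ that vanish near $\Lambda$, have $u(0)>0$, and are $O(|z|^\gamma)$ at infinity for some $\gamma<2$. Define
$$\mathcal I(u)=\frac1\pi\int_{\mathbb C}u\rho\,dA,\qquad \Gamma=\inf_{u\in\mathcal U}\frac{\mathcal I(u)}{u(0)}.\tag{4}$$
The function $(1-2\alpha\operatorname{Re}z)_+$ belongs to $\mathcal U$ for large $\alpha$, so $\Gamma<\infty$.

**Theorem 3.1.** *Suppose that (A1a) and (A2a) hold. Let a linear protocol satisfy $\sum_{t<T}E\|\delta(t)\|^2=O(\ln T)$ for every initial state. Then, for every initial state,*
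$$\limsup_{t\to\infty}tE\|\delta(t)\|^2\ \ge\ \liminf_{T\to\infty}\frac1{\ln T}\sum_{t<T}E\|\delta(t)\|^2\ \ge\ \Gamma .$$

**Theorem 3.2.** *Suppose that (A1a) and (A2a) hold, and let $\varepsilon>0$. There is $\Gamma'\le\Gamma+\varepsilon$ with the following properties.*

*(i) Some deterministic linear protocol satisfies, for every initial state, $E\|\delta(t)\|^2=O(1/t)$ and*
$$\lim_{T\to\infty}\frac1{\ln T}\sum_{t<T}E\|\delta(t)\|^2=\Gamma'.$$

*(ii) If the nodes share one uniform random number, drawn at time zero, some linear protocol satisfies $\lim_{t\to\infty}tE\|\delta(t)\|^2=\Gamma'$ for every initial state.*

*In both protocols a node stores a bounded number of reals besides the clock. All states converge, almost surely and in mean square, to a common limit with mean $\pi^TX(0)$.*

**Remark 3.1.** Thus $\Gamma$ is the exact optimal constant over the class (2). A single function in $\mathcal U$ certifies an upper bound, and an inequality valid on $\mathcal U$ gives a lower bound for all protocols. The proof of Theorem 3.1 also yields a bound at every finite horizon, namely (A.4).

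### 3.2. Undirected graphs

If $\tilde L$ is normal, with orthonormal eigenvectors $\xi_k$ and eigenvalues $\lambda_k$, put $\sigma_k^2=\|\xi_k^*S\|^2$. Then
$$F(z)=\sum_k\frac{\sigma_k^2}{|z-\lambda_k|^2},\qquad\rho(z)=\sum_k\frac{\sigma_k^2}{|z-\lambda_k|^4}.\tag{5}$$

For an undirected graph, with $0<\lambda_2\le\dots\le\lambda_N$, there are two natural benchmarks. An observer who sees all the $r_i(t)$ and all the increments of the states can estimate $\delta(0)$ by a sample mean, with mean square error $F(0)/t$. The best limit constant of (1) with $a(t)\sim\alpha/t$ is given by the usual Lyapunov equation (see, e.g., [5]):
$$\Gamma_h=\min_{\alpha>1/(2\lambda_2)}\ \sum_k\frac{\sigma_k^2\alpha^2}{2\alpha\lambda_k-1}.$$

**Theorem 3.3.** *Suppose that (A1b), (A2a) and (A2b) hold. If $\mathcal G$ is complete with equal weights, then $F(0)=\Gamma=\Gamma_h$. Otherwise $F(0)<\Gamma<\Gamma_h$.*

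**Remark 3.2.** In (4), the step size $\alpha/t$ corresponds to $u=(1-2\alpha\operatorname{Re}z)_+$, which is positive on a half-plane. Memory permits other shapes, including holes around individual eigenvalues.

## 4. Example: the directed ring

Let node $i$ hear only node $i-1$ modulo $N$, with weight one, where $N\ge3$. Suppose that (A2a) and (A2b) hold, with all variances equal to $\sigma^2$. Then $\tilde L$ is normal, $\lambda_k=1-e^{2\pi ik/N}$ for $1\le k<N$, and $\sigma_k=\sigma$. The centralized constant is $F(0)=\sigma^2(N^2-1)/12$. The upper limit bound of [1, Theorem 3.2] is at best of order $\sigma^2N^5$.

**Theorem 4.1.** *(i) For every deterministic positive step size sequence and every initial state, algorithm (1) on this ring satisfies*
$$\liminf_{t\to\infty}tE\|\delta(t)\|^2\ge\sigma^2N^4/180 .$$
*(ii) There are absolute constants $c,C>0$ such that*
$$c\,\sigma^2\frac{N^2(\ln N)^2}{\ln\ln N}\le\Gamma\le C\,\sigma^2\frac{N^2(\ln N)^2}{\ln\ln N}.$$

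**Remark 4.1.** SA is limited by the real parts of the eigenvalues, the smallest of which has order $N^{-2}$. With memory, the relevant scale is the smallest modulus, of order $N^{-1}$. The remaining factor $(\ln N)^2/\ln\ln N$ over the centralized constant cannot be removed within the class (2).

## 5. Conclusions

For linear protocols with a common kernel, the optimal constant of the $1/t$ rate on a fixed digraph with a spanning tree is given by (4). It can be far below what any step size achieves.

We have not shown that a deterministic kernel can bring $\limsup_t tE\|\delta(t)\|^2$ arbitrarily close to $\Gamma$, and we have not bounded the memory needed for a given $\varepsilon$. Node-dependent kernels and nonlinear protocols are outside the scope of the lower bound.

## Appendix

**Lemma A.1.** *Let $g$ be a nonconstant complex polynomial with $|g|<1$ on $\Lambda$. Put $\Phi_g(\theta)=\sum_{g(\zeta)=e^{i\theta}}F(\zeta)$, counting roots with multiplicity. Then*
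$$\frac1{2\pi}\int_0^{2\pi}\Phi_g(\theta)\,d\theta=2\,\mathcal I(\ln^+|g|).$$

**Proof.** We have $u:=\ln^+|g|=\frac1{2\pi}\int_0^{2\pi}\ln|g-e^{i\theta}|\,d\theta$. Hence $\nu=\Delta u/2\pi$ is the average over $\theta$ of the counting measures of the roots, and the left side equals $\int F\,d\nu$.

The matrix function $(\tilde L-z)^{-1}S$ is holomorphic off $\Lambda$, with derivative $(\tilde L-z)^{-2}S$. Therefore $\Delta F=4\rho$. The function $u$ vanishes near $\Lambda$ and grows logarithmically, while $F=O(|z|^{-2})$ and $\nabla F=O(|z|^{-3})$. Integration by parts with a cutoff at infinity gives $\int F\,d\nu=\frac1{2\pi}\int u\,\Delta F\,dA=2\mathcal I(u)$. ∎

**Lemma A.2.** *For every $\varepsilon>0$ there is a real polynomial $g$ with $|g|<1$ on $\Lambda$, $|g(0)|>1$, no critical value of modulus one, and*
$$\Gamma_g:=\frac{\mathcal I(\ln^+|g|)}{\ln|g(0)|}\le\Gamma+\varepsilon.$$

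**Proof.** Fix $u\in\mathcal U$. Convolution with a mollifier of small support changes $u(0)$ and $\mathcal I(u)$ arbitrarily little, so we may assume that $u$ is smooth. The measure $\nu=\Delta u/2\pi$ is nonzero, since a nonnegative harmonic function on $\mathbb C$ is constant. By Jensen's formula, there is $\gamma\in(1,2)$ with $u=O(|z|^\gamma)$ and $\int_{|\zeta|>1}|\zeta|^{-\gamma}d\nu<\infty$.

Hadamard's representation [17, Theorem 4.2] states that, for some $a\in\mathbb C$, $u$ is the locally uniform limit as $r\to\infty$ of
$$u_r(z)=u(0)+\operatorname{Re}(az)+\int_{|\zeta|\le r}\ln\Big|1-\frac z\zeta\Big|\,d\nu+\int_{1<|\zeta|\le r}\operatorname{Re}\frac z\zeta\,d\nu .$$
Since $\ln|1-w|+\operatorname{Re}w\le C|w|^\gamma$, we have $u_r\le C(1+|z|^\gamma)$ uniformly in $r\ge1$. Also $\rho=O(|z|^{-4})$.

Fix $0<\tau<u(0)$. By dominated convergence, we can choose $r$ so large that $u_r\le\tau/2$ on a compact neighborhood of $\Lambda$, $\mu:=\nu(|\zeta|\le r)>0$, and $\mathcal I((u_r-\tau)_+)\le\mathcal I(u)+\tau$. Write the linear part of $u_r$ as $\operatorname{Re}(a_rz)$.

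Sample $\zeta_1,\zeta_2,\dots$ independently from $\mu^{-1}\nu$ restricted to $|\zeta|\le r$. Fix a realization for which the empirical measures converge weakly and the averages of $\ln|\zeta_j|$ converge to their mean. Put
$$g_n(z)=e^{n(u(0)-\tau)/\mu}\Big(1+\frac{a_rz}{\mu n}\Big)^{n^2}\prod_{j\le n}\Big(1-\frac z{\zeta_j}\Big),\qquad v_n=\frac\mu n\ln|g_n| .$$
Then $v_n(0)=u(0)-\tau$, and $v_n\le C(1+|z|)$ uniformly in $n$.

Moreover, $v_n\le u_r-\tau+o(1)$ uniformly on compact sets. To see this, bound $\ln|z-\zeta|$ by the continuous kernel $\max(\ln|z-\zeta|,-M)$, let $n\to\infty$, and then let $M\to\infty$, using Dini's theorem and the continuity of $u_r$. For the remaining factor use $\ln|1+w|\le\operatorname{Re}w+|w|^2/2$.

Hence $|g_n|<1$ on a fixed neighborhood of $\Lambda$ for large $n$. Fatou's lemma gives
$$\limsup_n\Gamma_{g_n}\le\frac{\mathcal I(u)+\tau}{u(0)-\tau},$$
which is arbitrarily close to $\Gamma$ for suitable $u$ and $\tau$.

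Both $\Lambda$ and $\rho$ are symmetric under conjugation. Replacing $g_n(z)$ by the real polynomial $g_n(z)\overline{g_n(\bar z)}$ therefore does not increase the ratio. Finally, multiply by a real constant close to one to move the critical values off the unit circle. ∎

**Lemma A.3.** *Let $g$ be as in Lemma A.2. For every large even $n$ put $P=g(0)^n$ and $m=n\deg g$. There are a strictly lower triangular $K\in\mathbb R^{m\times m}$ and vectors $b,c\in\mathbb R^m$, with all $b_s>0$, such that the matrices*
$$R=(I+K\otimes\tilde L)^{-1},\qquad \Pi=P\big[I-\tilde L(c^T\otimes I)R(b\otimes I)\big]$$
*satisfy*
$$\|\Pi\|\le\tfrac12,\qquad\|R(b\otimes I)\|\le C,\qquad P\|(c^T\otimes I)R\|\le C,\tag{A.1}$$
$$\|R(K\otimes S)\|_F^2\le(\Gamma_g+o(1))\ln P^2\quad(n\to\infty).\tag{A.2}$$
*Here $C$ does not depend on $n$.*

**Proof.** The roots $\zeta_1,\dots,\zeta_m$ of $g^n=1$ are simple. They lie on the compact set $\{|g|=1\}$, which avoids $0$, $\Lambda$ and the zeros of $g'$. Put
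$$f(z)=\frac{g(z)^n-1}{P-1}=\prod_j\Big(1-\frac z{\zeta_j}\Big).$$
Partial fractions give
$$\frac1{f(z)}-1=z\sum_j\frac{\beta_j}{1-z/\zeta_j},\qquad\beta_j=-\frac{1}{\zeta_j^2f'(\zeta_j)} .$$
Since $|f'(\zeta_j)|=n|g'(\zeta_j)|/(P-1)$, we have $\sum_j|\beta_j|\le CP$.

Take $D=\operatorname{diag}(-1/\zeta_j)$ and vectors $b,c_0$ with $b_jc_{0j}=\beta_j$ and $|b_j|=|c_{0j}|$. Choose their entries real at real roots and conjugate at conjugate roots. A unitary change of basis on each conjugate pair makes $D,b,c_0$ real and keeps $D$ normal. Rescale $b$ and $c_0$ reciprocally, so that $\|b\|=P$ and $\|c_0\|\le C$. With $G(z)=(I+zD)^{-1}$ we have $1+zc_0^TG(z)b=1/f(z)$.

Set $K=D+bc_0^T$ and $c=(1-1/P)c_0$. Then $\det(I+zK)=f(z)\cdot f(z)^{-1}=1$, so $K$ is nilpotent. The Sherman–Morrison formula gives
$$(I+zK)^{-1}b=fGb,\qquad c_0^T(I+zK)^{-1}=fc_0^TG,$$
$$(I+zK)^{-1}K=GD+fGbc_0^TG,\qquad P\big[1-zc^T(I+zK)^{-1}b\big]=g(z)^n .$$
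These rational functions have no pole on $\Lambda$, so we may substitute $\tilde L$ for $z$.

We have $\Pi=g(\tilde L)^n\to0$, and hence $\|f(\tilde L)\|\le C/P$. Since $D$ is normal,
$$\|(I+D\otimes\tilde L)^{-1}\|\le\max_{|g(\zeta)|=1}\|(I-\tilde L/\zeta)^{-1}\|\le C.$$
This proves (A.1), with room to spare.

In $R(K\otimes S)$, the term coming from $fGbc_0^TG$ has bounded norm and rank below $N$, so its Frobenius norm is bounded. The term coming from $GD$ has squared Frobenius norm
$$\sum_jF(\zeta_j)=\sum_{l=0}^{n-1}\Phi_g(2\pi l/n)=(\Gamma_g+o(1))\ln P^2,$$
by Lemma A.1 and the continuity of $\Phi_g$. This proves (A.2).

A real nilpotent matrix is orthogonally similar to a strictly lower triangular one, and this change of basis preserves all the estimates. Changing the signs of basis vectors makes $b_s\ge0$. A sufficiently small perturbation of $b$ then makes every $b_s$ positive. ∎

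**Lemma A.4.** *(i) Let $u\ge0$ be subharmonic on $\mathbb C$ and let $z\ne\lambda$. Then*
$$\frac1\pi\int\frac{u(\zeta)}{|\zeta-\lambda|^4}\,dA\ge\frac{u(z)}{|z-\lambda|^2}.$$
*Equality forces $u$ to be harmonic on $\{|\zeta-z|<|\zeta-\lambda|\}$ and zero almost everywhere outside this half-plane. In particular, $u(z)F(z)\le\mathcal I(u)$ when $\tilde L$ is normal.*

*(ii) Let $\varphi$ be harmonic on a half-plane $H$, and bounded or nonnegative. Let $\lambda$ have distance $d>0$ from $H$, and let $\lambda^*$ be its mirror image in $\partial H$. Then*
$$\frac1\pi\int_H\frac{\varphi(\zeta)}{|\zeta-\lambda|^{4}}\,dA=\frac{\varphi(\lambda^*)}{4d^2}.$$

**Proof.** The map $\xi=1/(\zeta-\lambda)$ turns $|\zeta-\lambda|^{-4}dA$ into area measure. It maps the half-plane in (i) onto the disc with center $1/(z-\lambda)$ and radius $1/|z-\lambda|$. It maps $H$ onto the disc with center $1/(\lambda^*-\lambda)$ and radius $1/(2d)$. Apply the sub-mean value inequality, with its case of equality, and the mean value property. The last claim in (i) follows from (5). ∎

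**Proof of Theorem 3.1.** First let the kernel be deterministic. Fix $T$, let $K=(k(t,s))_{0\le t,s<T}$, which is strictly lower triangular, and put $R=(I+K\otimes\tilde L)^{-1}$. Stacking (3) and using (A2a) gives
$$\sum_{t<T}E\|\delta(t)\|^2=\|R(\mathbf 1\otimes\delta(0))\|^2+V,\qquad V=\|R(K\otimes S)\|_F^2.\tag{A.3}$$
Let $B=\|R(\mathbf 1\otimes I)\|_F^2$, so that $B\ge1$. We claim that, for $0<\varepsilon<1$,
$$V\ge(1-\varepsilon)^2\,\Gamma\,\ln\frac{\varepsilon^2T}{B}.\tag{A.4}$$

We may assume that $\varepsilon^2T>B$. Put $c=\varepsilon\mathbf 1/\sqrt{TB}$ and consider the polynomial
$$h(z)=c^T(I+zK)^{-1}\mathbf 1 .$$
Then $h(0)=\varepsilon\sqrt{T/B}>1$. The matrix $h(\tilde L)=(c^T\otimes I)R(\mathbf 1\otimes I)$ has norm at most $\varepsilon$, so $|h|\le\varepsilon$ on $\Lambda$. Thus $\ln^+|h|\in\mathcal U$.

Fix $\theta$, and put $M=I-e^{-i\theta}\mathbf 1c^T$. Since $\det(I+zK)=1$,
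$$\det(M+zK)=1-e^{-i\theta}h(z).\tag{A.5}$$
Consider the matrix
$$Y=(M\otimes I+K\otimes\tilde L)^{-1}(K\otimes S)=\big[I-e^{-i\theta}R(\mathbf 1\otimes I)(c^T\otimes I)\big]^{-1}R(K\otimes S).$$
The second expression shows that $Y$ exists and that $\|Y\|_F^2\le V/(1-\varepsilon)^2$.

By the generalized Schur decomposition [18, Theorem 7.7.1], there are unitary $Q_1,Q_2$ such that $Q_1MQ_2$ and $Q_1KQ_2$ are both upper triangular. Let $m_j$ and $k_j$ be their diagonal entries. By (A.5), the numbers $\zeta_j=-m_j/k_j$ with $k_j\neq0$ are exactly the roots of $h=e^{i\theta}$, with multiplicity.

The matrix $(Q_2^*\otimes I)Y(Q_2\otimes I)$ is block upper triangular. For $k_j\ne0$, its $j$th diagonal block is
$$k_j(m_j+k_j\tilde L)^{-1}S=(\tilde L-\zeta_j)^{-1}S .$$
Therefore $\|Y\|_F^2\ge\Phi_h(\theta)$. Averaging over $\theta$ and using Lemma A.1 gives
$$\frac V{(1-\varepsilon)^2}\ge2\,\mathcal I(\ln^+|h|)\ge2\Gamma\ln h(0),$$
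which is (A.4).

For a random kernel, condition on the kernel and apply Jensen's inequality. This gives (A.4) with $EV$ and $EB$ in place of $V$ and $B$.

Apply the hypothesis and (A.3) to the $N-1$ vectors of an orthonormal basis of initial errors. This gives $EB=O(\ln T)$. Divide (A.4) by $\ln T$, let $T\to\infty$, and then let $\varepsilon\to0$. This proves the second inequality of the theorem. The first follows from $\sum_{1\le t<T}1/t\sim\ln T$. ∎

**Proof of Theorem 3.2.** Take $g$ from Lemma A.2 with $\Gamma_g\le\Gamma+\varepsilon/2$. Take $K,b,c,P$ from Lemma A.3, with $n$ to be chosen below. Fix $\tau\in[1,P^2]$ and put $\theta_e=\sqrt\tau P^e$.

*The protocol.* Time is divided into epochs $e=0,1,\dots$, each consisting of $m$ blocks. Block $s$ of epoch $e$ has length $\lceil\theta_e^2b_s^2\rceil$. Node $i$ keeps a base value $\hat x_i^e$, with $\hat x_i^0=x_i(0)$.

Let $\tilde r_{i,s}$ be $\theta_eb_s$ times the average of $r_i(t)$ over block $s$ of the current epoch. Throughout block $s$ the node holds the state
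$$x_i(t)=\hat x_i^e+\frac1{\theta_eb_s}\sum_{q<s}K_{sq}\tilde r_{i,q}.$$
At the end of the epoch it sets
$$\hat x_i^{e+1}=\hat x_i^e+\theta_e^{-1}\sum_qc_q\tilde r_{i,q}.$$
This is a protocol of the form (2) that stores $O(m)$ numbers.

*One epoch.* Let $y_e$ be $\theta_e$ times the consensus error of the base values. Let $\tilde\delta_s$ be $\theta_eb_s$ times the consensus error in block $s$. Let $\tilde\eta_s$ be $\theta_eb_s$ times the average of $\eta$ over that block.

The $\tilde\eta_s$ are uncorrelated with each other and with $y_e$. Their covariances are at most $SS^T$ and tend to $SS^T$ as $e\to\infty$, uniformly in $\tau$. In stacked form,
$$\tilde\delta=R(b\otimes y_e)+R(K\otimes I)\tilde\eta,\qquad y_{e+1}=\Pi y_e+P(c^T\otimes I)R\tilde\eta .$$
By (A.1), $Ey_ey_e^T$ converges uniformly in $\tau$. The limit does not depend on $X(0)$ or $\tau$, and its trace is bounded independently of $n$.

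Consequently $E\|\tilde\delta_s\|^2$ converges to a number $v_s$, uniformly in $\tau$. By (A.1) and (A.2),
$$\Gamma':=\frac{\sum_sv_s}{\ln P^2}\le\Gamma_g+o(1)\qquad(n\to\infty).$$
Fix $n$ so that $\Gamma'\le\Gamma+\varepsilon$.

*Part (i).* Put $T_s=\|b\|^2/(P^2-1)+b_1^2+\dots+b_s^2$, so that $T_m=P^2T_0$. Block $s$ of epoch $e$ runs from $\theta_e^2T_{s-1}+O(e+1)$ to $\theta_e^2T_s+O(e+1)$. On it,
$$E\|\delta(t)\|^2=\frac{v_s+o(1)}{\theta_e^2b_s^2}.$$
Hence $E\|\delta(t)\|^2=O(1/t)$, uniformly in $\tau$. The sum over one epoch tends to $\sum_sv_s$, and the increase of $\ln t$ over one epoch tends to $\ln P^2$. This proves (i), with $\tau=1$.

*Part (ii).* Let $\tau=P^{2U}$, with $U$ uniform on $[0,1]$. Define $\psi(x)=xv_s/b_s^2$ on $[T_{s-1},T_s)$, and extend it by $\psi(P^2x)=\psi(x)$.

The quantity $tE(\|\delta(t)\|^2\mid U)$ is uniformly bounded. It equals $\psi(t/\tau)+o(1)$ outside a set of values of $U$ whose measure tends to zero. Therefore
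$$tE\|\delta(t)\|^2\to\frac1{\ln P^2}\int_{T_0}^{T_m}\psi(x)\frac{dx}x=\Gamma'.$$

*Consensus.* Since $\pi^TL=0$, the sequence $\pi^T\hat x^e$ is a martingale whose increments have variance $O(P^{-2e})$. In each of the $m$ blocks of epoch $e$, the vector $X(t)$ is constant and differs from $(\pi^T\hat x^e)\mathbf 1$ by $O(P^{-2e})$ in mean square. These bounds are summable in $e$. Almost sure and mean square convergence follow, and the limit has mean $\pi^TX(0)$. ∎

**Proof of Theorem 3.3.** By (A2b), every $\sigma_k$ is positive. Lemma A.4(i) gives $\Gamma\ge F(0)$.

Let $\alpha$ attain $\Gamma_h$. Put $l(z)=1-2\alpha\operatorname{Re}z$, $d_k=\lambda_k-1/(2\alpha)$ and $\lambda_k^*=1/\alpha-\lambda_k$. Lemma A.4(ii) gives
$$\mathcal I(l_+)=\sum_k\frac{\sigma_k^2\,l(\lambda_k^*)}{4d_k^2}=\Gamma_h,$$
so $\Gamma\le\Gamma_h$.

The graph is complete with equal weights exactly when $\lambda_2=\lambda_N$. In that case $\alpha=1/\lambda_2$ gives $\Gamma_h=F(0)$. Assume now that $\lambda_2<\lambda_N$.

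*Proof that $\Gamma<\Gamma_h$.* Fix $x_0\in(1/(2\alpha),\lambda_2)$ and a real $p>x_0$. The function $\varphi(z)=\operatorname{Re}\frac z{z-p}$ is bounded and harmonic on $\operatorname{Re}z\le x_0$. Define $u_\varepsilon=(l+\varepsilon\varphi)_+$ there, and $u_\varepsilon=0$ elsewhere. For small $|\varepsilon|$ we have $u_\varepsilon\in\mathcal U$ and $u_\varepsilon(0)=1$. Dominated convergence and Lemma A.4(ii) give
$$\frac d{d\varepsilon}\mathcal I(u_\varepsilon)\Big|_{\varepsilon=0}=\sum_k\frac{\sigma_k^2}{4d_k^2}\,\frac{\lambda_k^*}{\lambda_k^*-p}.$$
Some $\lambda_k^*$ is nonzero, so this rational function of $p$ has a pole and is not identically zero. Suitable choices of $p$ and $\varepsilon$ give $\mathcal I(u_\varepsilon)<\Gamma_h$.

*Proof that $\Gamma>F(0)$.* Suppose that $u_n\in\mathcal U$, $u_n(0)=1$ and $\mathcal I(u_n)\to F(0)$. By Lemma A.4(i), the nonnegative functions $u_n$ are locally uniformly bounded. By the compactness theorem for subharmonic functions [19, Theorem 4.1.9], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u\ge0$ with $u(0)\ge\limsup u_n(0)=1$.

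Fatou's lemma gives $\mathcal I(u)\le F(0)$. Thus equality holds in Lemma A.4(i) at $z=0$ for every $\lambda_k$. So $u$ is harmonic on $\operatorname{Re}z<\lambda_N/2$ and vanishes almost everywhere on $\operatorname{Re}z>\lambda_2/2$. These half-planes overlap, which forces $u(0)=0$, a contradiction. ∎

**Proof of Theorem 4.1.** By scaling, take $\sigma=1$.

**(i)** Put $v_k(t)=E|\xi_k^*\delta(t)|^2$ and $\mu_k=\operatorname{Re}\lambda_k=2\sin^2(\pi k/N)$. Minimizing over the step size gives
$$v_k(t+1)\ge(1-a(t)\mu_k)^2v_k(t)+a(t)^2\ge\frac{v_k(t)}{1+\mu_k^2v_k(t)} .$$
As $v_k(1)>0$, we obtain $1/v_k(t)\le1/v_k(1)+\mu_k^2t$. Therefore
$$\liminf_{t\to\infty} tE\|\delta(t)\|^2\ge\sum_k\mu_k^{-2}=\frac{(N^2-1)(N^2+11)}{180}\ge\frac{N^4}{180}.$$

**(ii)** Since $0<F(0)\le\Gamma<\infty$, it suffices to treat large $N$. Put $\ell=\ln N$. Below, $c$ and $C$ denote positive absolute constants.

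*Upper bound.* Use the variable $\zeta=-Nz$. The eigenvalues become $\zeta_k=N(e^{2\pi ik/N}-1)$, indexed by $-N/2<k\le N/2$, $k\neq0$. They satisfy $\operatorname{Re}\zeta_k<0$ and $4|k|\le|\zeta_k|\le2N$. Moreover,
$$\mathcal I(u)=\frac{N^2}\pi\sum_k\int\frac{u}{|\zeta-\zeta_k|^4}\,dA(\zeta).$$

Let $\varepsilon=1/\ell$. Define $u_0=\operatorname{Re}\zeta^{1+\varepsilon}$ on the sector $|\arg\zeta|\le\pi/(2+2\varepsilon)$, and $u_0=0$ elsewhere. This function is continuous and subharmonic. On the sector we have $|\zeta-\zeta_k|\ge c\varepsilon|k|$ and
$$u_0\le|\zeta|^\varepsilon\operatorname{Re}\zeta\le\big(C+|\zeta-\zeta_k|^\varepsilon\big)|\zeta-\zeta_k| .$$
The $k$th integral is thus at most $C/(\varepsilon|k|)$, and $\mathcal I(u_0)\le CN^2\ell^2$.

We now raise the value at the origin. Consider the subharmonic function
$$q(\zeta)=\ln\left|\frac{(1+\zeta/N)^N-1}{\zeta}\right|+\frac14\ln\ell .$$
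On the circle $|\zeta|=\sqrt\ell$,
$$q\le(\operatorname{Re}\zeta)_++2-\tfrac14\ln\ell,\qquad u_0\ge(\operatorname{Re}\zeta)_+-2 ,$$
so $q<u_0$ there for large $N$. Define $u=\max(u_0,q)$ inside this circle and $u=u_0$ outside. Then $u\in\mathcal U$ and $u(0)=\frac14\ln\ell$.

Inside the circle, $q\le\sqrt\ell+2$ by the maximum principle. For $|\zeta-\zeta_k|\le1$, the derivative of $(1+\zeta/N)^N$ has modulus at most $e$, and $|\zeta|\ge3$. Hence $q\le0$ whenever $|\zeta-\zeta_k|\le\ell^{-1/4}$. Treating $|k|\le\sqrt\ell$ and $|k|>\sqrt\ell$ separately gives
$$\mathcal I(u)-\mathcal I(u_0)\le CN^2\sqrt\ell\,\Big(\sqrt\ell\cdot\ell^{1/2}+\sum_{k>\sqrt\ell}\frac{\ell}{k^4}\Big)\le CN^2\ell^{3/2}.$$
Thus $\Gamma\le\mathcal I(u)/u(0)\le CN^2\ell^2/\ln\ell$.

*Lower bound.* Let $u\in\mathcal U$ with $u(0)=1$, and write $\mathcal I=\mathcal I(u)$. Put $v(s)=u(1-e^s)$, where $s=x+iy$. This function is nonnegative, subharmonic and $2\pi i$-periodic. The eigenvalues correspond to $s_k=2\pi ik/N$ with $k\notin N\mathbb Z$. Lemma A.4(i) gives
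$$v(s)\le C\mathcal I|s-s_k|^2\ \text{ if }|s-s_k|\le1,\qquad v(s)\le C\mathcal I/N^2\ \text{ if }|x|\le1/N.\tag{A.6}$$
For $1/N\le|x|\le1$, at least $cN|x|$ eigenvalues lie within $C|x|$ of $1-e^s$. Hence $\rho(1-e^s)\ge cN|x|^{-3}$. For every $y_0$ it follows that
$$\iint_{1/N\le|x|\le1,\ |y-y_0|\le1}\frac v{|x|^3}\,dx\,dy\le\frac{C\mathcal I}N.\tag{A.7}$$

*Step 1.* Put $d=N^{-1/2}$. We show that
$$v(s)\le\frac{C\mathcal I}{N^{3/2}\ell^2}\qquad\text{for }|x|=d.\tag{A.8}$$
This step uses only (A.7) and the second bound in (A.6). Both are invariant under vertical translations and under $x\mapsto-x$, so it suffices to take $s=d$.

Write $s=re^{i\phi}$ and $l=\ln(1/r)$. For $x>0$ define
$$\chi=\frac{(l\cos\phi-2)_+^2}{x}.$$
This is a modification of the kernel $x/r^2$ of Carleman's half-plane formula. It has a locally Lipschitz gradient and vanishes for $r\ge e^{-2}$. Where it is positive, $\chi=l^2r^{-1}\cos\phi-4lr^{-1}+4x^{-1}$, and so
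$$\Delta\chi=\frac{(2+4l)\cos\phi-8-4l}{r^3}+\frac8{x^3}\le\frac8{x^3}.$$

Let $G$ be the Green function of $H=\{x>1/N\}$ with pole at $d$, extended by zero. Put $G_1=\min(G,1)$ and $D=\{G>1\}$. Then
$$\Delta G_1=2\pi(\omega_H-\omega_D),$$
where $\omega_H$ and $\omega_D$ are the harmonic measures of $H$ and $D$ at $d$. The set $D$ is a disc on which $cd\le r\le Cd$ and $\cos\phi\ge1/2$. Hence $\chi>M:=c\ell^2/d$ on $\overline D$.

Let $p=(MG_1-\chi)_+$ on $H$ and $p=0$ elsewhere. Let $w=8x^{-3}$ on $H\cap\{r<1\}$ and $w=0$ elsewhere. The function $p$ is continuous and nonnegative. On the open set $\{p>0\}\subset H\setminus\overline D$ it satisfies $\Delta p\ge-w$.

The same inequality holds on all of $\mathbb C$. Indeed, add to $p$ a continuous potential with Laplacian $w$. The sum is subharmonic on $\{p>0\}$, and it satisfies the sub-mean value inequality at every zero of $p$.

The function $f=MG_1-p$ equals $\min(MG_1,\chi)$ on $H$ and zero elsewhere. It is nonnegative, continuous and compactly supported, and
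$$\Delta f\le2\pi M(\omega_H-\omega_D)+w .$$
Since $v$ is subharmonic, $\int v\,\Delta f=\int f\,\Delta v\ge0$. Using $v\ge0$, (A.6) and (A.7), we obtain
$$v(d)\le\int v\,d\omega_D\le\int v\,d\omega_H+\frac1{2\pi M}\int vw\,dA\le\frac{C\mathcal I}{N^2}+\frac{C\mathcal I\,d}{N\ell^2}.$$
This proves (A.8).

*Step 2.* Remove the discs $|s-s_k|\le1/(N\ell)$, $k\notin N\mathbb Z$, from the strip $|x|<d$. On the remaining periodic domain, the function
$$\Psi(s)=\ln\left|2\sinh(Ns/2)\,\frac{e^s-e^{s_1}}{e^s-1}\right|+2\ln\ell+C_0$$
is harmonic and periodic. Its singularities at $2\pi i\mathbb Z$ are removable.

On the boundaries of the discs, each of the two factors inside the logarithm has modulus at least $c/\ell$. Thus $\Psi\ge0$ there for a suitable absolute constant $C_0$. On $|x|=d$ we have $\Psi\ge\sqrt N/3$. At the origin,
$$\Psi(0)=\ln\big(N|1-e^{s_1}|\big)+2\ln\ell+C_0\le C\ln\ell.$$

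By (A.6) and (A.8), the inequality
$$v\le\frac{C\mathcal I}{N^2\ell^2}(1+\Psi)$$
holds on the whole boundary. The domain is bounded modulo the period, so the maximum principle extends this inequality to $s=0$. Therefore
$$1=v(0)\le\frac{C\mathcal I\ln\ell}{N^2\ell^2},$$
which gives $\Gamma\ge cN^2\ell^2/\ln\ell$. ∎
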